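# Almost-Global Tracking on Closed Manifolds Based on Euclidean Sliding Mode Control in a Suitable Embedding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tracking for fully actuated mechanical systems on an arbitrary closed connected manifold is studied with the linear sliding variable $s=\dot e+\lambda e$ of an embedding Euclidean space. The manifold is first embedded in a sphere, whose dimension is not estimated, so that the squared distance to any of its points has negative Laplacian at every undesired critical point. Next, the unit-vector law $-ks/\|s\|$, which uses no model, is shown to achieve exponential tracking in this embedding from almost every initial state. Bounds are assumed on the inertia and the disturbance, on their state derivatives, and on the speed and acceleration of the reference. The gain $\lambda$, and then $k$, must be large enough. Small noise in $s$ causes a proportional error. Finally, for manifolds of dimension at least two, a lower bound on $\lambda$ is shown to be necessary for generic embeddings of high codimension. The ideal sliding motion needs no such bound on $\mathcal S^3$ or on any other extrinsically symmetric submanifold.

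## 1 Introduction

Almost-global tracking on compact configuration manifolds is usually obtained from symmetry. Continuous feedback cannot stabilize a point globally there (Bhat & Bernstein 2000). Almost-global regulation (Koditschek 1989) and local tracking (Bullo & Murray 1999) are possible on general manifolds. Almost-global tracking was achieved on Lie groups by Maithripala et al. (2006) and on homogeneous spaces by Welde & Kumar (2024), using an intrinsic error and an exact model. The result of Nayak & Banavar (2019) for general compact manifolds depends on an overdetermined equation that need not be solvable, as Welde & Kumar (2024) point out.

Sliding mode control adds robustness to model errors and disturbances. Sliding surfaces that are Lie subgroups were constructed on $SO(3)$ by Gómez Cortés et al. (2019), and on $\mathcal S^3$ and other groups by Espindola & Tang (2023a,b). See also Castaños (2025). A simpler alternative is to ignore the geometry and design the controller in an embedding Euclidean space, but the general guarantees for that approach are local (Chang 2018). Espindola & Tang (2023a) warn that non-geometric designs can have undesired equilibria. In simulations with uncertain inertia and noise, their geometric controller outperforms the Euclidean controller of Espindola & Tang (2023c). This raises the question of whether robust almost-global tracking requires a geometric controller, or any symmetry at all.

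In this paper we show that it requires neither, provided the embedding is chosen properly. There are three contributions.

1. Every closed connected Riemannian manifold has an embedding in a sphere, isometric up to scale, that is *repelling*: for every target on the manifold, the squared Euclidean distance has negative Laplacian at all its other critical points (Theorem 1). The unit quaternions are an example.
2. In a repelling embedding, the classical unit-vector law (Gutman 1979) tracks exponentially from an open set of initial states of full measure (Theorem 2). The force is bounded, and it contains no feedforward term, connection or group operation. The inertia and disturbance are unknown but obey the bounds of Section 2. The gain $\lambda$ must exceed a fixed multiple of the reference speed, the reference acceleration must be bounded, and $k$ must be large.
3. In dimension $n\ge2$, the condition on $\lambda$ cannot be dropped for generic embeddings in $\mathcal S^{N-1}$ with $N\ge\binom{n+3}{3}$ (Theorem 3). For the ideal sliding motion on an extrinsically symmetric submanifold, it can (Theorem 4).

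Several tools are borrowed. The maximum principle has been used to exclude local minima in path planning by Connolly et al. (1990) and Chen et al. (2018). Embeddings built from heat kernels and Green's functions appear in Bérard et al. (1994) and Rustamov (2007). The volume argument follows the density method of Rantzer (2001), and invariant cones are standard (Hirsch et al. 1977). Two steps are new here. One turns a Green's function into a finite-dimensional Euclidean distance for all targets at once. The other carries the volume argument over to the uncertain, discontinuous closed loop.

Section 2 gives the model. Section 3 constructs the embedding and proves its sliding property. Section 4 analyzes the controller, Section 5 treats fast references, and Section 6 concludes. Quoted results are stated in Appendix A.

### 1.1 Notation

The Euclidean inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, and $\mathcal S^{N-1}\subset\mathbb R^N$ is the unit sphere. Manifolds are smooth, and closed means compact without boundary.

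For a closed submanifold $Q\subset\mathcal S^{N-1}$, let $P_x$ be the orthogonal projection onto $T_xQ$, and fix $\kappa$ with $\|P_x-P_y\|\le\kappa\|x-y\|$. The symbols $\nabla$, $\operatorname{div}$, $\Delta=\operatorname{div}\nabla$ and $\operatorname{vol}$ refer to the induced metric. For $a\in\mathbb R^N$, put
$$X_a(x)=P_xa=\nabla\langle\cdot,a\rangle(x),\qquad A_a=\nabla X_a .$$
Then $\|A_a\|\le\kappa\|a\|$ and $\operatorname{tr}A_a=\operatorname{div}X_a$. At the point $x$ one has $A_x=-I$, and $A_a=0$ for $a\in T_xQ$.

## 2 Motion of the mechanical system

Let $Q\subset\mathcal S^{N-1}$ be closed and connected, of dimension $n\ge1$. The kinetic energy is $\frac12\|v\|_M^2=\frac12\langle M(x)v,v\rangle$, and its Levi-Civita connection is $\nabla^M$. The motion obeys
$$M(x)\nabla^M_t\dot x=u+d(t,x,\dot x),\tag{1}$$
where $u\in T_xQ$ is the control and $d\in T_xQ$ collects all other forces. Only two constants $\mu\ge1$ and $D>0$ are known.

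**(A1)** $M$ is smooth and symmetric, $\mu^{-2}I\le M\le\mu^2I$, and $\|\nabla M\|,\|\nabla^2M\|\le\mu$.

**(A2)** The force $d$ and its state derivative $\partial d$ are continuous, and
$$\langle d,v\rangle\le D\|v\|,\qquad \|d\|+\|\partial d\|\le D(1+\|v\|^2).$$

In particular, $\|v\|/\mu\le\|v\|_M\le\mu\|v\|$. Assumption (A2) covers smooth potential forces, viscous friction and bounded continuous external loads.

For a reference $r(t)\in Q$ and a gain $\lambda>0$, define
$$e=x-r,\qquad s=\dot e+\lambda e,\qquad \sigma=P_xs,\qquad w=\dot r+\lambda r.$$

**Lemma 1 (Properties of the sliding variable).** *Along the solutions of (1),*
$$\dot x=X_w(x)+\sigma,\qquad M\nabla_t^M\sigma=u+b,\qquad b:=d-M\nabla^M_tX_w,\tag{2}$$
$$\|s-\sigma\|\le(\lambda+\kappa\|\dot r\|)\|e\|,\qquad \langle x,s\rangle=\tfrac\lambda2\|e\|^2-\langle x,\dot r\rangle.\tag{3}$$

**Proof.** The identities $P_xx=0$ and $P_x\dot x=\dot x$ give (2). For (3), use $s-\sigma=\lambda(I-P_x)e-(P_r-P_x)\dot r$ and $\langle x,e\rangle=\frac12\|e\|^2$. ∎

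The normal part $s-\sigma$ does not depend on $\dot x$. The sliding surface of a Euclidean design is therefore $\sigma=0$, and the ideal sliding motion is
$$\dot x=P_x(\dot r+\lambda r).\tag{4}$$

## 3 Repelling Embedding and Sliding Surface

### 3.1 The Configuration Manifold as a Repelling Submanifold

Call $Q\subset\mathcal S^{N-1}$ **repelling** if, for all distinct $x,r\in Q$,
$$X_r(x)=0\quad\Longrightarrow\quad\operatorname{div}X_r(x)>0.\tag{5}$$
Since $\frac12\|x-r\|^2=1-\langle x,r\rangle$, this is the property described in the introduction.

The sphere $\mathcal S^n$ is repelling, since the only undesired zero is $x=-r$ and the divergence there is $n$. Natural embeddings need not be repelling. On $SU(5)$, the function $\operatorname{Re}\operatorname{tr}$ has a nondegenerate local maximum at $e^{2\pi i/5}I$. In matrix coordinates, (4) therefore has an undesired sink even for a constant reference.

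Let $(\Sigma,g)$ be a closed connected Riemannian manifold. A symmetric function $K\in C^2(\Sigma\times\Sigma)$ is an **admissible kernel** if it has two properties.

**(K1)** On the diagonal, $K=1$, $\nabla_xK=0$ and $\nabla_x^2K=-c_0g$ for a constant $c_0>0$.

**(K2)** If $x\ne y$ and $\nabla_xK(x,y)=0$, then $\Delta_xK(x,y)>0$.

The Gram kernel of a smooth map $\Phi:\Sigma\to\mathcal S^{N-1}$ is $K_\Phi(x,y)=\langle\Phi(x),\Phi(y)\rangle$. The metric induced by $\Phi$ equals $-\nabla_x^2K_\Phi$ on the diagonal.

**Lemma 2 (Openness).** *Every admissible $K$ has a $C^2$ neighborhood such that any smooth map $\Phi$ into a unit sphere, of any dimension, with $K_\Phi$ in that neighborhood is a repelling embedding.*

**Proof.** The induced metric is close to $c_0g$, so $\Phi$ is an immersion. On a geodesic ball about $y$ of fixed small radius, $K_\Phi(\cdot,y)$ is strictly concave and is maximal at $y$. It has no other critical point in that ball.

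On the compact set of remaining pairs, (K2) gives $\delta>0$ such that, at each pair, $\|\nabla_xK\|\ge\delta$ or $\Delta_xK\ge\delta$. So at any critical point of $K_\Phi(\cdot,y)$ in this set, the Hessian has $g$-trace at least $\delta/2$. This Hessian is uniformly bounded and does not depend on the connection. Its trace in the induced metric is therefore positive too.

If $\Phi(x)=\Phi(y)$ with $x\ne y$, then $x$ maximizes $K_\Phi(\cdot,y)$, which contradicts the positive trace. Thus $\Phi$ is an embedding and (5) holds. ∎

Identify $\Sigma$ with its image under the isometric embedding $\iota:\Sigma\to\mathbb R^p$ of Fact A1. After scaling $g$, its Euclidean diameter is less than $1$. We may then also regard $\Sigma$ as a subset of $\mathbb T^p=\mathbb R^p/2\pi\mathbb Z^p$.

**Lemma 3 (Positive definite kernel).** *There are an admissible kernel $K$ and smooth maps $\Phi_j$ from $\Sigma$ into finite-dimensional unit spheres such that $K_{\Phi_j}\to K$ in $C^6$.*

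**Proof.** *Step 1: the kernel near the diagonal.* Put $\ell=\|x-y\|$, and choose $h\in(0,1)$ such that $\|\nabla_x\ell\|\ge\frac12$ for $0<\ell\le h$. With $\psi$ from Fact A3, let $L=\psi(\ell/h)$.

Then $L$ satisfies (K1), $\nabla_xL\neq0$ for $0<\ell<h$, and $L=0$ for $\ell\ge h$. Moreover,
$$\Delta_xL=h^{-2}\psi''(\ell/h)\|\nabla_x\ell\|^2+h^{-1}\psi'(\ell/h)\Delta_x\ell .$$
Since $\psi''/|\psi'|\to+\infty$ at $1^-$, there is $h'\in(0,h)$ such that $\Delta_xL\ge0$ for $\ell\ge h'$.

*Step 2: the kernel away from the diagonal.* Let $G$ be the Green's function of Fact A2. Cut it off near the diagonal, extend it and symmetrize it. This gives a smooth symmetric function $F$ on $\mathbb T^p\times\mathbb T^p$ whose restriction to $\Sigma\times\Sigma$ equals $G$ for $\ell\ge h'/2$ and vanishes for $\ell\le h'/4$. Set
$$K=L+\delta F,\qquad\delta>0 .$$
For $\ell\le h'/4$ one has $K=L$. On the compact set $h'/4\le\ell\le h'$, one has $\nabla_xK\ne0$ if $\delta$ is small. For $\ell\ge h'$, one has $\Delta_xK\ge\delta/\operatorname{vol}\Sigma>0$. Hence $K$ is admissible for all small $\delta$.

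*Step 3: positivity.* Extend $L$ periodically in $x-y$, which does not change it on $\Sigma\times\Sigma$. Expand
$$K(x,y)=\sum_{\omega,\omega'\in\mathbb Z^p}B_{\omega\omega'}e^{i\langle\omega,x\rangle}e^{-i\langle\omega',y\rangle},\qquad B=\operatorname{diag}(\hat L_\omega)+\delta\hat F.$$
The matrix $B$ is Hermitian. By Fact A3, $\hat L_\omega$ lies between two positive multiples of $(1+\|\omega\|)^{-p-7}$. Since $F$ is smooth,
$$\sum_{\omega'}|\hat F_{\omega\omega'}|\le C(1+\|\omega\|)^{-p-7}.$$
For small $\delta$, the matrix $B$ is therefore diagonally dominant with positive diagonal. All its finite principal submatrices are positive semidefinite. The same bounds show that the series converges in $C^6$.

The partial sum over $\|\omega\|,\|\omega'\|\le j$ is a real positive semidefinite kernel of finite rank. It thus equals $\langle\Psi_j(x),\Psi_j(y)\rangle$ for a vector $\Psi_j$ of real trigonometric polynomials. On $\Sigma$ we have $\|\Psi_j\|^2\to1$ in $C^6$. For large $j$, the maps $\Phi_j=\Psi_j/\|\Psi_j\|$ have the required property. ∎

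**Theorem 1 (Repelling embedding).** *Every closed connected Riemannian manifold $(\Sigma,g)$ of positive dimension has a smooth repelling embedding in some $\mathcal S^{N-1}$ whose induced metric is a constant multiple of $g$.*

**Proof.** Lemmas 2 and 3 already give repelling embeddings. It remains to correct the metric.

The metrics $g_j$ induced by $\Phi_j$ converge to $c_0g$ in $C^4$. Define $E:\mathbb R^p\to\mathcal S^{2p-1}$ by
$$E(z)=p^{-1/2}\big(\cos(\sqrt{pc_0}\,z_i),\ \sin(\sqrt{pc_0}\,z_i)\big)_{i=1}^p .$$
This map induces $c_0$ times the Euclidean metric. For fixed $\theta\in(0,1)$, the tensors
$$h_j=\frac{c_0g-(1-\theta)g_j}{\theta c_0}$$
converge to $g$ in $C^4$. By Fact A1, for large $j$ they are induced by smooth maps $\iota_j$ that converge to $\iota$ in $C^2$. The map
$$\Phi=\big(\sqrt{1-\theta}\,\Phi_j,\ \sqrt\theta\,E\circ\iota_j\big)$$
has unit norm and induces exactly $c_0g$. As $j\to\infty$, its Gram kernel tends in $C^2$ to $(1-\theta)K+\theta K_{E\circ\iota}$. Choose $\theta$ small, then $j$ large, and apply Lemma 2. ∎

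### 3.2 Sliding Property of the Repelling Embedding

**Lemma 4 (Sliding property).** *Let $Q$ be repelling. There are constants $\rho\in(0,1)$ and $\beta,\gamma,c>0$, depending only on $Q$, with $c\le\rho^2/8$ and $\kappa c\le\frac14$, such that the following holds. Let $x,r\in Q$ and $z\in T_rQ$ with $\|z\|\le c$, and put $e=x-r$ and $w=r+z$. Then*
$$\langle e,X_w(x)-z\rangle\le-\tfrac12\|e\|^2\qquad\text{if }\|e\|\le\rho,\tag{6}$$
$$\operatorname{div}X_w(x)+\beta\big(\langle X_w(x),r\rangle+\langle x,z\rangle\big)\ge2\gamma\qquad\text{if }\|e\|\ge\rho.\tag{7}$$

**Proof.** Choose $\rho$ such that $\|P_xe\|^2\ge\frac34\|e\|^2$ for $\|e\|\le\rho$. Since $X_w-z=-P_xe+(P_x-P_r)z$, inequality (6) follows from $\kappa c\le\frac14$.

For $z=0$, the left side of (7) is $\operatorname{div}X_r+\beta\|X_r\|^2$. By (5), $\|X_r\|$ is bounded away from zero on the compact set where $\|e\|\ge\rho$ and $\operatorname{div}X_r\le0$. For large $\beta$, the left side therefore has a positive minimum $3\gamma$ on $\|e\|\ge\rho$. Reducing $c$ gives (7). ∎

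Inequality (6) contracts the error near the reference. Inequality (7) says that elsewhere the sliding motion expands the weighted volume $e^{\beta\langle x,r\rangle}\operatorname{vol}$. The total volume is finite, so almost no point can stay away from the reference forever. This argument allows the undesired critical points to be degenerate and to bifurcate as $r$ moves.

## 4 Tracking control

### 4.1 Control Objectives

Let $Q$ be repelling, with the constants of Lemma 4. The controller receives $s_m=s+\nu(t)$, where $\nu(t)\in\mathbb R^N$ is measurement noise. We assume the following.

**(A3)** The reference $r$ is $C^2$, with $\|\dot r\|\le c\lambda$ and $\|\ddot r\|\le D$.

**(A4)** The noise is continuous, and $\bar\nu:=\sup_t\|\nu(t)\|\le\nu_0\lambda$. The constant $\nu_0$ is fixed below and depends only on $Q$ and $\mu$.

Any $C^2$ reference with bounded speed and acceleration satisfies (A3) for large $\lambda$ and $D$. The objective is that $(e,\dot e)\to0$ from almost every initial state when $\nu=0$, with a residual error of order $\bar\nu$ otherwise.

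### 4.2 Controller Design

The control law is the tangential part of the Euclidean unit-vector force,
$$u=-k\,P_x\frac{s_m}{\|s_m\|}.\tag{8}$$
When $s_m=0$, the quotient may be any vector in the closed unit ball. Solutions are those of the resulting differential inclusion. They exist locally because the inclusion is upper semicontinuous with compact convex values.

The change of time $t\mapsto\lambda t$ divides $s$ and $\nu$ by $\lambda$ and divides $k$ by $\lambda^2$. It changes $D$ but not $\mu$. We therefore **take $\lambda=1$ in Lemmas 5–7**. The symbol $C_1$ denotes constants depending only on $Q,\mu,D$, and "large $k$" refers to a threshold depending only on these data.

Fix $\varepsilon>0$, and then $\eta>0$, such that
$$\mu\varepsilon\le\min\Big\{1,\frac\gamma{2n}\Big\},\quad \mu\eta\le\min\Big\{\frac\rho4,\frac{\gamma}{2\beta}\Big\},\quad\kappa\eta<\varepsilon,\quad C_0\eta\le\frac{\varepsilon}{10\mu^2}.\tag{9}$$
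Here $C_0$ is the constant in (15) below, which depends only on $Q$ and $\mu$. Put
$$\eta_1=\frac{\eta}{2\mu^2},\qquad\nu_0=\min\Big\{\frac{\rho^2}8,\frac{\eta_1}{2\mu}\Big\}.$$
By (3),
$$\|s_m\|\le\|\sigma\|+2\|e\|+\bar\nu,\qquad\text{and}\qquad\|s_m\|\ge\rho^2/4\ \text{ if }\|e\|\ge\rho.\tag{10}$$

Define the open capture set
$$\mathcal K_t=\{(x,\dot x):\ \|e\|<\rho,\ \|\sigma\|_M<\eta\}.$$
If $s_m=0$, then $\|e\|<\rho$ and $\sigma=-P_x\nu$. So every discontinuity of (8) lies inside $\mathcal K_t$.

**Lemma 5 (Reaching).** *For large $k$, every solution is defined for all $t\ge0$ and eventually satisfies $\|\sigma\|_M\le\eta_1$. Each set $\{\|\sigma\|_M\le\eta'\}$ with $\eta_1\le\eta'\le\eta$ is forward invariant.*

**Proof.** Write $v=\dot x$, so that $\|s_m-v\|=\|x-w+\nu\|\le3$. If $\|v\|\ge9$, then
$$\frac{\langle v,s_m\rangle}{\|s_m\|}\ge\|v\|\frac{\|v\|-3}{\|v\|+3}\ge\frac{\|v\|}2,\qquad\text{hence}\qquad\frac d{dt}\frac{\|v\|_M^2}2\le-\Big(\frac k2-D\Big)\|v\| .$$
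For $k>2D$, the set $\|v\|_M\le9\mu$ is thus forward invariant and is reached in finite time. It contains $\{\|\sigma\|_M\le\eta\}$.

On this set, $\|b\|\le C_1$ and $\|s_m\|\le9\mu^2+3$. Suppose that $\sigma\neq0$ and $\|\sigma\|\ge2\bar\nu$. Then $\langle\sigma,s_m\rangle\ge\frac12\|\sigma\|^2$, and (2) gives
$$\frac d{dt}\frac{\|\sigma\|_M^2}2\le\|\sigma\|\Big(C_1-\frac{k\|\sigma\|}{2\|s_m\|}\Big).\tag{11}$$
If $\|\sigma\|_M\ge\eta_1$, then $\|\sigma\|\ge\eta_1/\mu\ge2\bar\nu$. For large $k$, the right side of (11) is then negative and bounded away from zero. ∎

**Lemma 6 (Convergence after capture).** *For large $k$, the family $\mathcal K_t$ is forward invariant. If a solution lies in $\mathcal K_T$ at time $T$, then $U=\max\{\|e\|,4\mu\|\sigma\|_M\}$ satisfies*
$$U(t)\le\max\{U(T)e^{-(t-T)/4},\ 8\mu^2\bar\nu\},\qquad t\ge T.\tag{12}$$

**Proof.** By (2) and (6),
$$\frac d{dt}\|e\|\le-\frac12\|e\|+\|\sigma\|\qquad\text{for }0<\|e\|\le\rho .$$
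This is negative at $\|e\|=\rho$ when $\|\sigma\|_M\le\eta$. Invariance then follows from Lemma 5.

In $\mathcal K_t$ we have $U<1$. At almost every time, $\dot U$ is the derivative of a term attaining the maximum. Suppose that $U>8\mu^2\bar\nu$.

- If $U=\|e\|$, then $\|\sigma\|\le U/4$, so $\frac d{dt}\|e\|\le-U/4$.
- If $U=4\mu\|\sigma\|_M$, then $\|\sigma\|\ge U/(4\mu^2)>2\bar\nu$. By (10), $\|s_m\|\le10\mu^2\|\sigma\|$. For $k\ge20\mu^2(C_1+\mu)$, inequality (11) gives $\frac d{dt}\|\sigma\|_M\le-1$.

In both cases $\dot U\le-U/4$, which proves (12). ∎

It remains to prove that almost every solution is captured. Volume expansion on $Q$ is not enough by itself, because the closed loop contracts velocities strongly and many states could project to the same configuration. An invariant family of graphs rules this out.

**Lemma 7 (Exceptional set).** *For large $k$, the initial states from which some solution never enters $\mathcal K_t$ form a closed set of measure zero in $TQ$.*

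**Proof.** *Step 1: an auxiliary system.* Fix a smooth function $\chi$ on $\mathbb R^N$ with $\chi(z)=1/\|z\|$ for $\|z\|\ge\rho^2/4$ and $\chi\ge1$ elsewhere. Replace (8) by $u=-k\chi(s_m)P_xs_m$. By (10), nothing changes where $\|e\|\ge\rho$. The new system is
$$\dot x=X_w+\sigma,\qquad\nabla_t\sigma=-k\chi(s_m)M^{-1}(\sigma+X_\nu)+b_1(t,x,\sigma).\tag{13}$$
The term $b_1$ consists of $M^{-1}b$ and the difference between the two connections.

Let $\mathcal Z=\{\|\sigma\|_M\le\eta\}$. On $\mathcal Z$, assumptions (A1)–(A3) bound $b_1$ and its state derivative by $C_1$. Also $\|s_m\|\le5$ there, so $\chi(s_m)\ge\frac15$. On the boundary of $\mathcal Z$,
$$\frac d{dt}\frac{\|\sigma\|_M^2}2\le\|\sigma\|\Big(C_1-\frac{k\|\sigma\|}{10}\Big)<0$$
for large $k$. Hence $\mathcal Z$ is forward invariant for (13).

*Step 2: an invariant cone.* For a family of solutions in $\mathcal Z$ with parameter $\theta$, put $\xi=\partial_\theta x$ and $\zeta=\nabla_\theta\sigma$. Differentiating (13) gives
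$$\nabla_t\xi=A_w\xi+\zeta,\qquad\nabla_t\zeta=-k\chi M^{-1}\zeta-kE_0+E_1,\tag{14}$$
where
$$E_0=\nabla_\theta(\chi M^{-1})(\sigma+X_\nu)+\chi M^{-1}A_\nu\xi .$$
The term $E_1$ is $\nabla_\theta b_1$ plus a curvature term, so $\|E_1\|\le C_1(\|\xi\|+\|\zeta\|)$.

Since $s_m=\sigma+(I-P_x)(x-w)+\nu$, the state derivative of $\chi M^{-1}$ is bounded in terms of $Q$ and $\mu$ alone. Both $\|\sigma\|$ and $\|\nu\|$ are at most $\mu\eta$. Thus $\|E_0\|$ is at most $\eta(\|\xi\|+\|\zeta\|)$ times a constant depending only on $Q$ and $\mu$.

When $\|\zeta\|_M=\varepsilon\|\xi\|\ne0$, we have $\|\zeta\|\le\|\xi\|$, and (14) yields
$$\frac d{dt}\big(\|\zeta\|_M-\varepsilon\|\xi\|\big)\le\Big(-\frac{k\varepsilon}{5\mu^2}+C_0k\eta+C_1\Big)\|\xi\|,\tag{15}$$
with $C_0=C_0(Q,\mu)$. By (9), this is negative for large $k$. A nonzero solution of (14) never vanishes, so the open cone $\|\zeta\|_M<\varepsilon\|\xi\|$ is forward invariant.

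*Step 3: graphs remain graphs.* Fix a time $T$ and a vector $a\in\mathbb R^N$ with $\|a\|<\eta/\mu$. Start (13) at time $T$ on the graph $\sigma=X_a(x)$, $x\in Q$. This graph lies in $\mathcal Z$. Its nonzero tangent vectors lie in the cone, because $\|A_a\xi\|_M\le\kappa\eta\|\xi\|$.

Let $\phi_t:Q\to Q$ send $x(T)$ to $x(t)$. By Step 2, $\phi_t$ is a local diffeomorphism, and so it is a covering of the closed connected manifold $Q$. It is homotopic to the identity, so it is surjective on fundamental groups. Hence $\phi_t$ is a diffeomorphism.

*Step 4: volume growth.* On the evolved graph, $\zeta=S\xi$ for a linear map $S$ with $\|S\|\le\mu\varepsilon$. The Jacobian $\mathcal J$ of $\phi_t$ satisfies $\frac d{dt}\log\mathcal J=\operatorname{div}X_w+\operatorname{tr}S$. While $\|e\|\ge\rho$, inequalities (7) and (9) give
$$\frac d{dt}\big(\log\mathcal J+\beta\langle x,r\rangle\big)\ge2\gamma-n\mu\varepsilon-\beta\mu\eta\ge\gamma .$$
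Since $\phi_t$ is injective and $|\langle x,r\rangle|\le1$,
$$\operatorname{vol}\{x(T):\ \|e\|\ge\rho\text{ on }[T,t]\}\le e^{2\beta-\gamma(t-T)}\operatorname{vol}Q.\tag{16}$$

Let $\mathcal B_T$ be the set of states with $\|\sigma\|<\eta/\mu$ at time $T$ whose solution of (13) has $\|e\|\ge\rho$ for all $t\ge T$. It is relatively closed, hence measurable. By (16), it meets each of the above graphs in a null subset of that graph.

The map $(x,a)\mapsto(x,P_xa)$ is a submersion from $Q\times\{\|a\|<\eta/\mu\}$ onto $\{\|\sigma\|<\eta/\mu\}$. By Fubini's theorem the preimage of $\mathcal B_T$ is null, and therefore $\mathcal B_T$ is null.

*Step 5: the original system.* A solution of (1), (8) that avoids $\mathcal K_t$ stays in the open set $s_m\ne0$, where the system is $C^1$ in the state. It is therefore the only solution from its initial state. By continuous dependence, such initial states form a closed set.

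By Lemma 5, such a solution has $\|\sigma\|_M\le\eta_1$, and hence $\|e\|\ge\rho$, from some integer time $T$ on. It then solves (13), so its state at time $T$ lies in $\mathcal B_T$. The time-$T$ map of the system restricted to $s_m\ne0$ is a $C^1$ diffeomorphism between open sets, so the preimage of $\mathcal B_T$ is null. Take the union over integers $T$. ∎

**Theorem 2 (Almost-global robust tracking).** *Let a closed connected configuration manifold be given a repelling embedding $Q$, which exists by Theorem 1. There are constants $c=c(Q)>0$, $\nu_0=\nu_0(Q,\mu)>0$ and $k_0=k_0(Q,\mu,D,\lambda)$ with the following property.*

*Let $k\ge k_0$, and let $M,d,r,\nu$ satisfy (A1)–(A4). Then there is an open set of full measure in $TQ$, depending on these data, from which every solution of (1), (8) satisfies*
$$\lambda\|e(t)\|+\|\dot e(t)\|\le5\lambda e^{-\lambda(t-T)/4}+40\mu^2\bar\nu,\qquad t\ge T,$$
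*for some finite $T$ depending on the solution. If $\nu=0$, the reference is uniformly locally exponentially stable and almost globally attractive.*

**Proof.** Take $\lambda=1$. By Lemma 7, all solutions starting outside a closed null set enter $\mathcal K_T$ at some time $T$. Then (12) holds, with $U(T)<1$. From $\dot e=s-e$, inequality (3) and $\|\sigma\|\le\|s\|$, we get
$$\|e\|+\|\dot e\|\le5U,\qquad U\le4\mu^2(\|e\|+\|\dot e\|).$$
These give both conclusions. Undo the change of time. ∎

**Remark 1.** The normal part of $s$ acts in (8) as a boundary layer. It keeps the law smooth in the state away from the reference. Its width is at most $2\lambda\|e\|$, so it shrinks with the error, which is why the disturbance is rejected exactly.

**Remark 2.** The sphere $\mathcal S^3$ is already repelling. For a rigid body with kinematics $\dot q=\frac12J(q)\omega$, the noise-free law (8) is the torque
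$$\tau=-\frac k2J^T(q)\frac{s}{\|s\|},\qquad s=\dot q-\dot q_d+\lambda(q-q_d).$$
This $s$ is the non-geometric sliding variable that Espindola & Tang (2023a) use for comparison, with a scalar gain. Theorem 2 gives it an almost-global guarantee under uncertain inertia and small additive noise in $s$.

## 5 Comparison with the geometric design

On a Lie group, the geometric sliding motion is autonomous in the intrinsic error, so $\lambda$ need not depend on the speed of the reference. The next theorem shows that this is a real advantage.

**Theorem 3 (Failure at high speed).** *Let $\Sigma$ be closed and connected, of dimension $n\ge2$, and let $N\ge\binom{n+3}3$. Among the embeddings $\Sigma\to\mathcal S^{N-1}$, there is a $C^\infty$-open and dense set with the following property. For every $\lambda>0$, there is a smooth periodic reference on $Q$ that (8) fails to track from a nonempty open set of initial states. This holds for $\nu=0$, for any $M,d$ satisfying (A1)–(A2), and for all sufficiently large $k$.*

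**Proof.** *Step 1: a sufficient condition.* Let $\varphi:[0,1]\to Q$ be a smooth loop equal to $r_0$ near its endpoints. Let $H$ be the time-one map of $\dot x=X_{\dot\varphi}(x)$. Call the embedding *trapping* if, for some loop, $H$ has a fixed point $x_0\ne r_0$ at which its differential has norm less than $1$. This is an open condition on the embedding.

Given such a loop, choose a closed ball $B$ about $x_0$ with $r_0\notin B$ and $H(B)\subset\operatorname{int}B$. Let $r(t)=\varphi(t/T)$, extended periodically. Suppose that $\|\sigma\|\le1$. In the time variable $t/T$, the equation $\dot x=X_w+\sigma$ differs from the equation defining $H$ by at most $T(\lambda+1)$. For small $T$, therefore, $x(jT)\in B$ implies $x((j+1)T)\in B$.

Fix such a $T$. On the set $\|\sigma\|_M\le1/\mu$, both $b$ and $s$ are bounded, and $\langle\sigma,u\rangle=-k\|\sigma\|^2/\|s\|$ when $\sigma\ne0$. By (2), this set is forward invariant for large $k$. A solution starting in it with $x(0)\in B$ has $x(jT)\in B$ and $r(jT)=r_0$ for all $j$, so it does not track.

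*Step 2: a rank condition.* It remains to prove that trapping embeddings are dense. Fix distinct points $x_0,r_0$ and a coordinate two-plane $y=(y_1,y_2)\mapsto r(y)$ with $r(0)=r_0$. Near $\{0\}\times\Sigma$ in $\mathbb R^2\times\Sigma$, put
$$Z_i=\partial_{y_i}+X_{\partial_ir(y)},\qquad\Omega=[Z_1,Z_2]=[X_{\partial_1r},X_{\partial_2r}].$$
With $m=n+n^2$, define vector fields on $\Sigma$ by
$$\Omega_j=(\operatorname{ad}Z_1)^{2m+j-1}(\operatorname{ad}Z_2)^{2m+j-1}\Omega\,\big|_{y=0},\qquad j=1,\dots,m.$$

Suppose that their 1-jets at $x_0$ are linearly independent. Then the lifts of $Z_1,Z_2$ to the product of $\mathbb R^2$ and the frame bundle of $\Sigma$ are bracket generating near the whole fiber over $(0,x_0)$. By the Chow–Rashevskii theorem, a frame $f$ at $x_0$ can be steered to $f/2$ along a piecewise smooth loop in $y$. Reparametrizing the loop makes it smooth and constant near its endpoints, without changing $H$. So the embedding is trapping.

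*Step 3: density.* The determinant of these 1-jets is a real-analytic function of finite jets of the embedding at $x_0$ and $r_0$. It is defined whenever the jet at $x_0$ is immersive, and this space of pairs of jets is connected because $N-1>n$. Small changes of the two jets are realized by small changes of the embedding. It therefore suffices to find one pair of germs for which the determinant is nonzero.

At $x_0$ take the germ
$$\xi\mapsto\big(\sqrt{1-\|\pi(\xi)\|^2},\ \pi(\xi),\ 0\big),$$
where $\pi$ lists all monomials of degrees $1$ to $3$ in $\xi\in\mathbb R^n$. Take $r_0=-x_0$. The induced metric is $I+O(\|\xi\|^2)$. The fields $X_a$ with $a\perp r_0$ are the gradients of all polynomials of degree at most $3$. Their brackets span all 1-jets at $\xi=0$:

- The pairs $(\xi_i,\xi_i^2/2)$ give all values.
- A linear and a cubic form give value zero and any symmetric linear part.
- Two quadratic forms give value zero and a commutator of symmetric matrices. Such commutators span the skew-symmetric matrices.

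Choose $a_j,a_j'\perp r_0$ such that the 1-jets of $[X_{a_j},X_{a_j'}]$, $j=1,\dots,m$, form a basis. Put
$$r(y)=\sqrt{1-\|z(y)\|^2}\,r_0+z(y),\qquad z(y)=\sum_{j=1}^m\big(y_1^{2m+j}a_j+y_2^{2m+j}a_j'\big).$$
Then $\partial_ir=O(\|y\|^{2m})$, and
$$\Omega=[X_{\partial_1z},X_{\partial_2z}]+O(\|y\|^{6m+1})=O(\|y\|^{4m}).$$
The definition of $\Omega_j$ uses at most $6m-2$ operators $\operatorname{ad}Z_i=\partial_{y_i}+\operatorname{ad}X_{\partial_ir}$. Every term containing a factor $\operatorname{ad}X_{\partial_ir}$ thus vanishes at $y=0$. It follows that
$$\Omega_j=\big((2m+j)!\big)^2[X_{a_j},X_{a_j'}],$$
and the determinant is nonzero. ∎

Repelling embeddings form an open set by Lemma 2, and $N$ can be increased by adding zero coordinates. So every closed connected manifold of dimension at least two has embeddings to which both Theorem 2 and Theorem 3 apply.

The standard embedding of $\mathcal S^3$ is exceptional. A submanifold is *extrinsically symmetric* if its second fundamental form is parallel. Examples are spheres, and $SO(n)$, $U(n)$ and $Sp(n)$ in their matrix coordinates. The next proof uses their classical structure. Explicit solutions of related feedback systems on $SO(n)$ were given by Markdahl & Hu (2016).

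**Theorem 4 (Symmetric embeddings).** *Let $Q\subset\mathcal S^{N-1}$ be closed, connected and extrinsically symmetric. Let $\lambda>0$, and let $r$ be any $C^1$ reference on $Q$ with bounded speed. Then $\|e(t)\|=O(e^{-\lambda t})$ for every solution of (4) starting outside a closed null set. For a sphere, this set is one point.*

**Proof.** Use the notation of Fact A4, with base point $o=r(0)$.

First, the infinitesimal action of $a\in\mathfrak p$ on $Q=\mathsf G/\mathsf P$ is $X_a$. Indeed, $a=a_{-1}+a_0+a_1$ is congruent to $a_{-1}-a_1\in\mathfrak k$ modulo $\mathfrak g_0\oplus\mathfrak g_1$. It therefore moves $o$ with velocity $[a_{-1}-a_1,o]=a_{-1}+a_1=P_oa$. Equivariance under $\mathsf K$ gives the claim at every point.

The flow of (4) is thus a curve $\mathsf g(t)\in\mathsf G$ with $\dot{\mathsf g}\mathsf g^{-1}$ bounded. The reference solves (4), and the variational equation along it is $\nabla_t\xi=A_w\xi=-\lambda\xi$.

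Lift $r$ to a curve $\mathsf k(t)\in\mathsf K$ of bounded speed with $\mathsf k(t)o=r(t)$. Then $\mathsf p=\mathsf k^{-1}\mathsf g$ lies in $\mathsf P$, and $\dot{\mathsf p}\mathsf p^{-1}$ is bounded. Write $\mathsf p=\mathsf l\exp y$ with $\mathsf l\in\mathsf G_0$ and $y\in\mathfrak g_1$.

The differential of $\mathsf p$ at $o$ is $\operatorname{Ad}\mathsf l|_{\mathfrak g_{-1}}$, so this map is $O(e^{-\lambda t})$. The same holds for $\operatorname{Ad}\mathsf l^{-1}|_{\mathfrak g_1}$, its transpose under the Killing form. The $\mathfrak g_1$-component of $\dot{\mathsf p}\mathsf p^{-1}$ is $\operatorname{Ad}(\mathsf l)\dot y$. Hence $\dot y=O(e^{-\lambda t})$, and $y$ has a limit $y_\infty$.

Suppose that $\exp(y_\infty)x(0)$ lies in the open cell $\exp(\mathfrak g_{-1})o$. This excludes only a closed null set, which is a single point for a sphere. For large $t$, we then have $\exp(y(t))x(0)=\exp(z(t))o$ with $z(t)\in\mathfrak g_{-1}$ bounded. Therefore
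$$x(t)=\mathsf k(t)\exp\big(\operatorname{Ad}(\mathsf l(t))z(t)\big)o,$$
which is within $O(e^{-\lambda t})$ of $r(t)$. ∎

**Remark 3.** The two designs still differ on $\mathcal S^3$. For the geometric sliding motion, the exceptional point is always $-q_d$. For (4), let $r$ travel along a great circle at speed $V$. The angular error on that circle obeys $\dot\vartheta=-V(1-\cos\vartheta)-\lambda\sin\vartheta$. The exceptional point is its nonzero equilibrium, at distance $2\lambda/\sqrt{\lambda^2+V^2}$ from the reference. This distance tends to zero as $V/\lambda$ grows.

## 6 Conclusions

Every closed connected manifold was shown to have a repelling embedding. In such an embedding, the Euclidean unit-vector law achieves almost-global exponential tracking without a model, under the stated bounds and for sufficiently large gains. Symmetry is therefore not needed for robust almost-global tracking. A geometric design has the advantage that its sliding gain is independent of the reference speed, which fails for generic Euclidean designs of high codimension in dimension at least two. The embedding dimension $N$ and the constants $c$, $\nu_0$ and $k_0$ were not estimated. Whether $N$ can be bounded in terms of $n$ alone is left open.

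## Appendix A. Quoted Results

**Fact A1 (Isometric embedding and perturbation;** Nash 1956, Günther 1989**).** Every closed Riemannian manifold $(\Sigma,g)$ has a smooth free isometric embedding $\iota:\Sigma\to\mathbb R^p$. If smooth metrics $h_j$ converge to $g$ in $C^3$, then for large $j$ they are induced by smooth maps $\iota_j:\Sigma\to\mathbb R^p$ that converge to $\iota$ in $C^2$.

**Fact A2 (Green's function;** Aubin 1998, Theorem 4.13**).** A closed connected Riemannian manifold has a symmetric function $G(x,y)$, smooth off the diagonal, with $\Delta_xG=1/\operatorname{vol}\Sigma$ for $x\ne y$. On a circle of length $L$, take $G=t(t-L)/(2L)$, where $t\in(0,L)$ is the oriented arc length from $y$ to $x$.

**Fact A3 (Wendland's function;** Wendland 2005, Theorems 9.13 and 10.35**).** Let $(\mathcal If)(t)=\int_t^\infty\tau f(\tau)\,d\tau$. Let $\psi$ be $\mathcal I^3(1-t)_+^{\lfloor p/2\rfloor+4}$, normalized by $\psi(0)=1$. Then $z\mapsto\psi(\|z\|)$ is $C^6$ on $\mathbb R^p$, and its Fourier transform lies between two positive multiples of $(1+\|\omega\|)^{-p-7}$.

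The definition also shows that $\psi=0$ on $[1,\infty)$, that $\psi'<0$ on $(0,1)$, and that $\psi''(0)<0$. On $[0,1]$, $\psi$ is a polynomial with a multiple zero at $1$, so $\psi''/|\psi'|\to+\infty$ at $1^-$.

**Fact A4 (Extrinsically symmetric submanifolds;** Ferus 1980, Takeuchi & Kobayashi 1968, Knapp 2002, Chapter VII**).** In its affine hull, with a suitable origin, a closed connected extrinsically symmetric submanifold is an orbit $\operatorname{Ad}(\mathsf K)o\subset\mathfrak p$ with the following structure.

- $\mathfrak g=\mathfrak k\oplus\mathfrak p$ is a Cartan decomposition of a real semisimple Lie algebra. Its adjoint group is $\mathsf G$, with maximal compact subgroup $\mathsf K$. On each simple factor, the inner product of $\mathfrak p$ is a positive multiple of the Killing form.
- $\operatorname{ad}o$ has eigenvalues $-1,0,1$, with eigenspaces $\mathfrak g_{-1},\mathfrak g_0,\mathfrak g_1$. The Cartan involution exchanges $\mathfrak g_{-1}$ and $\mathfrak g_1$.
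- The orbit is $\mathsf K$-equivariantly identified with $\mathsf G/\mathsf P$, where $\mathsf P=\mathsf G_0\ltimes\exp\mathfrak g_1$ and $\mathsf G_0$ is the centralizer of $o$.
- The map $z\mapsto\exp(z)\mathsf P$ is a diffeomorphism from $\mathfrak g_{-1}$ onto an open set of full measure. For a sphere, its complement is one point.
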